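# Limits on Checking Treatment Effect Calibration under Restricted Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Yadlowsky (2022) estimate the squared calibration error of a treatment effect model from scores that are unbiased for the effect. A randomized trial supplies such scores even when its assignments are dependent. We show that this dependence can remove the gain from de-biasing, for every possible procedure. We study a fixed cohort of $n$ units with roughly evenly spread predictions, bounded outcomes, unrestricted baseline outcomes, and treatment probability one half. For a Lipschitz calibration function, the smallest error that can be ruled out under independent assignment is of order $n^{-4/5}$. Up to logarithmic factors, it becomes $n^{-2/3}$ under matched pairs with unrecorded pairs, under stratified rerandomization with an unrecorded rule, and under a fully known three-wise independent design. Four-wise independence always restores $n^{-4/5}$. For the best design with $2\le N\le n$ possible allocations, the rate is $(nN)^{-2/5}+N^{-1}$, again up to logarithms. The results extend to Hölder smoothness in $(1/4,1]$, and the lower bounds hold for binary outcomes.

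## 1 Introduction

Before a model of heterogeneous treatment effects is deployed, one would like evidence that its predictions have the right magnitude. Xu and Yadlowsky (2022) measure this by the $\ell_2$ expected calibration error for treatment heterogeneity (ECETH), denoted $\theta$, and recommend testing $H_0:\theta\ge\epsilon$. They bin unbiased scores for the treatment effect and remove the bias of the plug-in estimator with a leave-one-out correction. Their theorem assumes independent observations and a Lipschitz calibration function.

With independent observations, the value of such a correction is understood. It lowers the testable error from $n^{-2/3}$ to $n^{-4/5}$, which is optimal (Ingster and Suslina, 2003; Lee et al., 2023). Later work provides confidence intervals (Sun et al., 2024), rank-based statistics (Chatterjee and Barber, 2026), and methods for assessing or repairing treatment effect calibration (Sadatsafavi et al., 2025; van der Laan et al., 2023).

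Many trials do not assign treatment independently. Investigators match participants (Bai et al., 2022), redraw unbalanced allocations (Morgan and Rubin, 2012), or choose among a few optimized allocations (Kallus, 2018). Online experiments often hash a user identifier. For the average effect, the worst-case cost of these choices is controlled by the covariance matrix of the assignments (Efron, 1971; Wu, 1981; Harshaw et al., 2024). We are not aware of a corresponding minimax theory for calibration error.

In this paper, we determine how far the gain from de-biasing extends to such trials. The table gives the smallest testable error for a Lipschitz calibration function, in the fixed-cohort model of Section 2. A star means that the upper and lower bounds differ by a logarithmic factor. The scores are exactly unbiased in every row.

| Design | Rate |
|---|---|
| Four-wise independent, or matched pairs with recorded pairs | $n^{-4/5}$ |
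| Matched pairs with unrecorded pairs | $n^{-2/3}$ * |
| Stratified rerandomization with an unrecorded rule and a fixed positive cap on the rejection probability | $n^{-2/3}$ |
| A fully known, three-wise independent hash design | $n^{-2/3}$ * |
| The best design with $2\le N\le n$ allocations | $(nN)^{-2/5}+N^{-1}$ * |

Two mechanisms are at work. First, unrecorded balancing lowers the noise in each bin, and miscalibration can replace exactly what was removed. Second, when a known design offers few within-bin assignment patterns, the baseline can fluctuate along all of them, so that an excess along the realized pattern goes unnoticed.

The first mechanism resembles the hiding of a signal in an unknown noise level (e.g., Comminges et al., 2021). Here the change in noise must be produced by a valid randomization. Our matched-pair construction draws on the link between paired counts and Gaussian mixtures (Kemp and Kemp, 1966) and on Shearer's (1985) measure. Robins and Ritov (1997) showed that knowledge of the assignment probabilities matters when baselines are unrestricted; in our setting those probabilities are always known. Four-wise independence is a standard way to control quadratic statistics (Alon et al., 1999), and particular algorithms can fail with less independence (Pătraşcu and Thorup, 2016). Our lower bounds apply to all procedures.

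## 2 Defining and Estimating Calibration Error in a Designed Trial

We condition on the model's predictions $-1\le\Delta_1<\dots<\Delta_n\le1$ and take $n$ to be a power of two. We assume that

$$
C_0^{-1}|i-j|/n\le|\Delta_i-\Delta_j|\le C_0|i-j|/n\qquad\text{whenever }|i-j|\ge\log^2n. \tag{1}
$$

A sorted sample from a density bounded above and below on an interval, as assumed by Xu and Yadlowsky, satisfies (1) with probability tending to one.

The potential outcomes $(Y_i(0),Y_i(1))\in[-1,1]^2$ are independent across units. Write

$$
T_i=Y_i(1)-Y_i(0),\qquad M_i=Y_i(1)+Y_i(0).
$$

The calibration function $\gamma$ satisfies $\mathbb E T_i=\gamma(\Delta_i)$. With $g(\delta)=\gamma(\delta)-\delta$, the ECETH of the cohort is

$$
\theta=\frac1n\sum_{i=1}^n g(\Delta_i)^2 .
$$

We assume $|g(\delta)-g(\delta')|\le L|\delta-\delta'|^s$ for fixed $L>0$ and $s\in(1/4,1]$. The Lipschitz case is $s=1$. As in the source paper, the baselines $M_i$ need not be smooth.

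Below, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(s,L,C_0)$, and $n$ is sufficiently large.

### 2.1 Designs and Scores

Let $\xi_i=2W_i-1$ encode the treatment $W_i\in\{0,1\}$. The analyst observes $\xi$ and $Y_i=Y_i(W_i)$. A *design* is a law on $\{\pm1\}^n$ under which every $\xi_i$ has mean zero. The analyst knows a nonempty class $\mathcal D$ of designs that contains the conditional law of $\xi$ given the potential outcomes. A fully known design corresponds to $\mathcal D=\{D\}$.

The inverse propensity weighted score is

$$
\Gamma_i=2\xi_iY_i=T_i+\xi_iM_i,
$$

so $\mathbb E\Gamma_i=\gamma(\Delta_i)$ under every design. We put $\lambda=\sup_{D\in\mathcal D}\|\mathbb E_D\,\xi\xi^\top\|$, using the operator norm. When $\lambda$ is bounded, the mean score estimates the average effect at rate $n^{-1/2}$.

### 2.2 The Certification Threshold

A test *certifies* the model when it rejects $H_0:\theta\ge\epsilon$. Let $\epsilon_n(\mathcal D)$ be the infimum of the $\epsilon$ for which some test certifies

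- with probability at most $1/4$ whenever $\theta\ge\epsilon$, and
- with probability at least $3/4$ whenever $\theta=0$.

Both requirements are uniform over the outcome laws and designs above. Since an estimator can be thresholded at $\epsilon/2$, every estimator of $\theta$ has worst-case mean absolute error at least $\epsilon_n(\mathcal D)/8$.

The two benchmark rates are

$$
r_{\rm fast}=n^{-4s/(4s+1)},\qquad r_{\rm slow}=n^{-2s/(2s+1)} .
$$

### 2.3 Plug-in and De-biased Estimation

Split the cohort into $K$ bins of $m=n/K$ consecutive units. Call $K$ *admissible* if it is a power of two and $m\ge8\log^2n$. Let $\Pi$ be the matrix that averages within bins. Let $H_{ij}=1/(m-1)$ for distinct $i,j$ in the same bin, and $H_{ij}=0$ otherwise. The estimators of Xu and Yadlowsky are

$$
\hat\theta_{\rm plug}=\tfrac1n\|\Pi\Gamma-\Delta\|^2,\qquad
\hat\theta_{\rm robust}=\tfrac1n(\Gamma-\Delta)^\top(H\Gamma-\Delta).
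$$

With $\circ$ denoting the entrywise product, define

$$
Q(\xi,M)=\tfrac1n(\xi\circ M)^\top H(\xi\circ M),\qquad
q=\sup_{D\in\mathcal D}\ \sup_{M\in[-2,2]^n}\mathbb E_D|Q(\xi,M)| .
$$

**Proposition 1.** *For admissible $K$,*

$$
\mathbb E|\hat\theta_{\rm robust}-\theta|\lesssim K^{-2s}+\frac{\sqrt{\lambda K}+\lambda}{n}+\sqrt{\frac{\lambda\theta}{n}}+q. \tag{2}
$$

*Every class satisfies $\epsilon_n(\mathcal D)\gtrsim r_{\rm fast}$. If $\lambda\le2$, then $\epsilon_n(\mathcal D)\lesssim r_{\rm slow}$, and the plug-in estimator attains this bound.*

This proposition follows from standard arguments. Our main results locate the threshold for particular designs.

## 3 The Effect of the Design

### 3.1 Matched Pairs

A matched-pair design partitions the cohort into pairs and treats one member of each, using independent fair coins. Let $\mathcal M$ be the class of all such designs. This is the relevant class when the pair labels cannot be recovered from the data.

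**Theorem 1.** *With unrecorded pairs,*

$$
r_{\rm slow}\,(\log n)^{-1/(2s+1)}\lesssim\epsilon_n(\mathcal M)\lesssim r_{\rm slow}.
$$

*With recorded pairs, $\epsilon_n(\{D\})\asymp r_{\rm fast}$ for every $D\in\mathcal M$. This rate is attained by removing the within-pair products from $\hat\theta_{\rm robust}$.*

Losing the pair labels leaves the rate for the average effect unchanged. For Lipschitz calibration, it raises the required sample size from $\epsilon^{-5/4}$ to $\epsilon^{-3/2}$, up to a logarithm.

### 3.2 Rerandomization

For $0<\eta\le1/2$, let $\mathcal R_\eta$ contain the designs of the following form. The cohort is partitioned into strata, which are assigned independently. In each stratum, the assignment law is invariant under swapping the arms and has density at most $1/(1-\eta)$ relative to fair coins. Equivalently, coin-flip allocations are redrawn under a symmetric, possibly randomized rule whose overall rejection probability is at most $\eta$.

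**Theorem 2.** *Uniformly in $0<\eta\le1/2$,*

$$
r_{\rm fast}+\Big(\frac{\eta}{n}\Big)^{\frac{2s}{2s+1}}
\lesssim\epsilon_n(\mathcal R_\eta)\lesssim
r_{\rm fast}+\Big(\frac{\eta\log(e/\eta)}{n}\Big)^{\frac{2s}{2s+1}} .
$$

*The upper bound is attained by $\hat\theta_{\rm robust}$ with a suitable $K$.*

For any fixed $\eta$, however small, the plug-in estimator is therefore rate optimal, with no logarithmic gap. For $s=1$, the fast rate is lost as soon as $\eta\gg n^{-1/5}$.

### 3.3 Fully Known Designs

Recording the design is not always enough. Let $x(\xi)$ be the vector of products $\xi_i\xi_j$ over all $i,j$ that share a bin, including $i=j$. Define the *quadratic rank* of a design by

$$
R_K(D)=\dim\operatorname{span}\{x(\xi):D(\xi)>0\}.
$$

**Theorem 3.** *For every design $D$ and every admissible $K$,*

$$
\epsilon_n(\{D\})\gtrsim(\log n)^{-3/2}\min\Big\{K^{-2s},\ \sqrt{\frac{K}{nR_K(D)}}\Big\}.
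$$

As an example, suppose that identifiers follow the order of the predictions, and let $\mathrm{id}_i$ be the binary expansion of $i-1$. The *linear hash design* is

$$
\xi_i=(-1)^{\beta_0+\langle\beta,\mathrm{id}_i\rangle},
$$

where $\beta_0$ and the coordinates of $\beta$ are independent fair bits. Any three assignments are independent. The mean score therefore has the same first three moments as in a coin-flip trial.

**Corollary 1.** *The linear hash design satisfies*

$$
r_{\rm slow}(\log n)^{-3/2}\lesssim\epsilon_n(\{D\})\lesssim r_{\rm slow}.
$$

*The class of all four-wise independent designs has threshold of order $r_{\rm fast}$, attained by $\hat\theta_{\rm robust}$.*

### 3.4 The Number of Allocations

Theorem 3 also determines how much randomization a calibration check needs.

**Theorem 4.** *For $N\ge2$, let $\epsilon_{n,N}$ be the infimum of $\epsilon_n(\{D\})$ over designs supported on at most $N$ allocations. Then*

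$$
\frac{r_{n,N}}{(\log n)^{3/2}}\lesssim\epsilon_{n,N}\lesssim r_{n,N},
\qquad
r_{n,N}=\big(n\min\{n,N\}\big)^{-\frac{2s}{4s+1}}+\frac1N .
$$

*The upper bound is attained by $\hat\theta_{\rm robust}$ with a suitable design and $K$.*

For $s=1$ there are three regimes: $1/N$ for $N\le n^{2/3}$, then $(nN)^{-2/5}$ for $n^{2/3}\le N\le n$, and $n^{-4/5}$ beyond. Up to logarithms, $n$ allocations are necessary and sufficient for the fast rate. The choice of allocations also matters, since the hash design has $2n$ of them and is slow.

### 3.5 Considerations When Estimating the ECETH

Under four-wise independence, (2) gives root-$n$ estimation for every $s>1/4$. For $s<1/2$, uniform root-$n$ estimation is impossible under $\mathcal M$, under $\mathcal R_\eta$ with fixed $\eta$, and under the hash design.

Even for $s=1$, the range $\sqrt n\ll K\ll n$ in the theorem of Xu and Yadlowsky does not carry over. Take the hash design and the calibrated outcomes $Y_i(w)=\{1+(2w-1)\Delta_i\}/2$, so that $M_i=1$. With probability $1-1/m$, every bin is exactly balanced and $Q=-1/(m-1)$. Decomposition (3) below gives

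$$
\hat\theta_{\rm robust}=-\frac1{m-1}+O_P(n^{-1/2}).
$$

Thus $\sqrt n(\hat\theta_{\rm robust}-\theta)\to-\infty$ in probability throughout that range.

## 4 Discussion

Unbiased scores with bounded covariance suffice for the plug-in rate. The faster rate of the de-biased estimator depends on finer properties of the randomization and on the analyst's knowledge of it. In practice, pair labels should be released with trial data, and hash-based assignment can be made safe by using a four-wise independent family.

Our results have two main limitations. First, they are worst-case statements for a fixed cohort with unrestricted baselines. They cover any outcome model fitted to the trial, but outside knowledge of the baselines could improve the rates. They also do not describe average performance when a list is applied to independently sampled arrivals without regard to their characteristics. Second, several bounds leave logarithmic gaps, and we do not claim that quadratic rank determines the threshold of every individual design.

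## References

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*

Bai, Y., Romano, J. P., and Shaikh, A. M. (2022). Inference in experiments with matched pairs. *JASA*.

Chatterjee, A. and Barber, R. F. (2026). A ranking approach for measuring calibration. arXiv:2609.13100.

Comminges, L., Collier, O., Ndaoud, M., and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.*

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika*.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *JRSS B*.

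Kemp, A. W. and Kemp, C. D. (1966). An alternative derivation of the Hermite distribution. *Biometrika*.

Lee, D., Huang, X., Hassani, H., and Dobriban, E. (2023). T-Cal: An optimal test for the calibration of predictive models. *JMLR*.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.*

Pătraşcu, M. and Thorup, M. (2016). On the $k$-independence required by linear probing and minwise independence. *ACM Trans. Algorithms*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*

Sadatsafavi, M. et al. (2025). Non-parametric assessment of the calibration of individualized treatment effects. arXiv:2512.08140.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica*.

Sun, Y., Chaudhari, P., Barnett, I. J., and Dobriban, E. (2024). A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998.

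Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

van der Laan, L., Ulloa-Pérez, E., Carone, M., and Luedtke, A. (2023). Causal isotonic calibration for heterogeneous treatment effects. *ICML*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, Y. and Yadlowsky, S. (2022). Calibration error for heterogeneous treatment effects. *AISTATS*. arXiv:2203.13364.

## A PROOFS

We identify a function of $\delta$ with its vector of values at the $\Delta_i$. Since $s>1/4$, every power of two $K\lesssim n^{2/(4s+1)}$ is admissible for large $n$.

### A.1 Upper Bounds in Proposition 1

**Step 1: The de-biased estimator.** We have

$$
\|H\|=1,\qquad \|H\|_F^2\le2K,\qquad I-H=\tfrac m{m-1}(I-\Pi).
$$

Put $d=(H-I)\Delta$ and $A=T-\Delta=g+e$, where the $e_i$ are independent, centered and bounded. By (1), $\|(I-\Pi)g\|_\infty\lesssim K^{-s}$ and $\|d\|_\infty\lesssim K^{-1}$. Expanding the estimator gives

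$$
\hat\theta_{\rm robust}=\tfrac1nA^\top(HA+d)+\tfrac1n(\xi\circ M)^\top(2HA+d)+Q(\xi,M). \tag{3}
$$

The first term has mean

$$
\theta-\tfrac1ng^\top(I-H)g+\tfrac1ng^\top d=\theta+O(K^{-2s}),
$$

where we used $\Pi d=0$. Its centered part is $\{e^\top(2Hg+d)+e^\top He\}/n$, with variance at most $C(n\theta+n/K^2+K)/n^2$.

Conditioning on the potential outcomes bounds the second moment of the second term by

$$
4\lambda\,\mathbb E\|2HA+d\|^2/n^2\lesssim\lambda(n\theta+K+n/K^2)/n^2 .
$$

The third term has mean absolute value at most $q$. Since $\lambda\ge1$ and $\sqrt{\lambda/n}/K\le\lambda/n+K^{-2}$, this proves (2).

**Step 2: From estimates to tests.** Suppose that $\mathbb E|\hat\theta-\theta|\le r+\sqrt{r\theta}+o(1)\theta$ uniformly. Take $\epsilon=Cr$ and certify when $\hat\theta\le\epsilon/2$. For large $C$, Markov's inequality bounds both error probabilities by $1/4$. In particular, (2) gives

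$$
\epsilon_n(\mathcal D)\lesssim K^{-2s}+(\sqrt{\lambda K}+\lambda)/n+q. \tag{4}
$$

**Step 3: The plug-in estimator.** The triangle inequality gives $(\hat\theta_{\rm plug}^{1/2}-\theta^{1/2})^2\le\|\Pi\Gamma-\gamma\|^2/n$. Moreover,

$$
\Pi\Gamma-\gamma=(\Pi-I)\gamma+\Pi e+\Pi(\xi\circ M),
$$

so $\mathbb E\|\Pi\Gamma-\gamma\|^2/n\lesssim K^{-2s}+\lambda K/n$. For $\lambda\le2$ and $K\asymp n^{1/(2s+1)}$, the argument of Step 2 applies with $r\asymp r_{\rm slow}$. ∎

### A.2 Tools for the Lower Bounds

**Two priors.** Consider two priors on the outcome law and the design. Suppose that the first gives probability at least $0.9$ to members of the model with $\theta=0$, and the second gives probability at least $0.9$ to members with $\theta\ge\epsilon$. A test as in Section 2.2 certifies with probability at least $0.675$ under the first and at most $0.325$ under the second. Hence, if the two laws of the data are within total variation $1/4$, then $\epsilon_n(\mathcal D)\ge\epsilon$.

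**Tents.** Let $\phi^{(k)}$ be the tent function of height one on the interval spanned by the predictions in bin $k$. Write $\phi_i=\phi^{(k)}(\Delta_i)$ for $i$ in that bin. By (1), $\phi_i\ge c$ on the middle half of the bin, so each bin has $cm\le\sum_i\phi_i^2\le m$.

The function $g=\sum_k\alpha_k\phi^{(k)}$ has Hölder constant at most $CK^s\max_k|\alpha_k|$. We use two choices of coefficients, with $c$ sufficiently small.

- If $\alpha_k=\pm a$ and $a\le cK^{-s}$, then $g$ is in the Hölder class, $|g|\le1/2$, and $\theta\gtrsim a^2$.
- If $\alpha_k=aZ_k$ for independent standard normals and $a^2\le cK^{-2s}/\log n$, the same conclusions hold with probability at least $0.95-o(1)$. Indeed, $\max_k|Z_k|\le2\sqrt{\log n}$ with probability $1-o(1)$, and $K^{-1}\sum_kZ_k^2$ exceeds a positive universal constant with probability at least $0.95$.

**Padding.** Suppose that outcomes $Y_i^\circ(w)\in\{\pm1\}$ have mean effect $2g(\Delta_i)$. Independently for each unit, with probability $1/2$, replace them by fresh signs with means $(2w-1)\Delta_i$. The resulting binary outcomes have mean effect $\Delta_i+g(\Delta_i)$. This applies a fixed Markov kernel to the observed data, so it cannot increase total variation.

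**The lower bound in Proposition 1.** Fix any design in $\mathcal D$. Let $Y_i(w)=(2w-1)V_i$, where the $V_i$ are independent signs with means $\gamma(\Delta_i)/2$. Compare $g=0$ with independent fair coefficients $\alpha_k=\pm a$. For independent draws $g,g'$ from the latter prior,

$$
1+\chi^2=\mathbb E\prod_i\Big(1+\frac{g_ig_i'}{4-\Delta_i^2}\Big)\le\cosh(a^2m/3)^K\le e^{Ka^4m^2/18}.
$$

With $K\asymp n^{2/(4s+1)}$ and $a=cK^{-s}$ for small $c$, the total variation is below $1/4$ and $\theta\gtrsim r_{\rm fast}$. ∎

### A.3 Matched Pairs

Every matched-pair design has $\lambda=2$, so Proposition 1 gives the upper bound for $\mathcal M$. For the lower bound, take

$$
K\asymp(n/\log n)^{1/(2s+1)},\qquad a^2=c/m,
$$

with $c\le1/16$ small enough for the Gaussian tents. Both priors are independent across bins, so we describe one bin. Put $h=m/2$ and $(h)_j=h(h-1)\cdots(h-j+1)$.

**Step 1: A random number of active pairs.** Let $\rho=8a^2\le1/(4h)$. We construct $J\in\{0,\dots,h\}$ with

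$$
\mathbb E(J)_j=\rho^j(h)_j^2,\qquad 0\le j\le h. \tag{5}
$$

The monic Laguerre polynomial $\sum_{j=0}^h(-1)^j(h)_j^2\,t^{h-j}/j!$ has positive zeros $t_1,\dots,t_h$. These are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2h-1$ and off-diagonal $1,\dots,h-1$. By Gershgorin's theorem, they are below $4h$.

Let $J$ be a sum of independent Bernoulli$(\rho t_l)$ variables. Then

$$
\mathbb E(1+t)^J=\prod_l(1+\rho t_lt)=\sum_j\rho^j(h)_j^2\,t^j/j!,
$$

which is (5).

**Step 2: The priors.** Under both priors, choose a uniform perfect matching of the bin as the design, and draw an independent $Z\sim\mathcal N(0,1)$. Given the prior variables, the outcomes $Y_i^\circ(w)$ are independent signs with means $\mu_i(w)$, clipped to $[-1,1]$.

Under the calibrated prior, $\mu_i(w)=aZ\phi_i$.

Under the miscalibrated prior, draw $J$ independently and declare $J$ uniformly chosen pairs active. Give each active pair an independent fair sign $U$, and set $b_i=U\phi_i/2$ for its two members. Set $b_i=0$ for all other units, and let

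$$
\mu_i(w)=b_i+(2w-1)aZ\phi_i.
$$

After padding, the first prior has $g=0$. The second has the Gaussian tents of Section A.2 whenever no clipping occurs. Under both, $\xi$ is uniform over the balanced assignments of the bin.

**Step 3: All multilinear moments agree.** Condition on $\xi$. The matching is then a uniform bijection between treated and control units. By (5), any $j$ disjoint treated–control pairs are all matched and active with probability

$$
\frac1{(h)_j}\cdot\frac{\mathbb E(J)_j}{(h)_j}=\rho^j .
$$

For a set $S$ of units and a symmetric array $F$, let $\operatorname{haf}_S(F_{ij})$ be the sum, over partitions of $S$ into pairs, of the product of the corresponding entries. The product $\prod_{i\in S}b_i$ averages to zero over the signs $U$ unless $S$ is a union of active pairs. Since $(1-\xi_i\xi_j)/2$ indicates opposite arms and $\rho/8=a^2$,

$$
\mathbb E\Big[\prod_{i\in S}b_i\,\Big|\,\xi\Big]=\operatorname{haf}_S\big(a^2\phi_i\phi_j(1-\xi_i\xi_j)\big).
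$$

The Gaussian moment formula gives

$$
\mathbb E\Big[\prod_{i\in S}aZ\phi_i\xi_i\,\Big|\,\xi\Big]=\operatorname{haf}_S(a^2\phi_i\phi_j\xi_i\xi_j).
$$

Expanding products shows that $\operatorname{haf}_S(F+F')=\sum_{S'\subseteq S}\operatorname{haf}_{S'}(F)\operatorname{haf}_{S\setminus S'}(F')$. Thus, under the miscalibrated prior,

$$
\mathbb E\Big[\prod_{i\in S}\mu_i(W_i)\,\Big|\,\xi\Big]=\operatorname{haf}_S(a^2\phi_i\phi_j)\qquad\text{for every }S.
$$

These are exactly the moments under the calibrated prior. The signed measure $y\mapsto\prod_i\{1+y_i\mu_i(W_i)\}/2$ on $\{\pm1\}^m$ therefore has the same conditional average under both priors.

**Step 4: Clipping.** This signed measure is the actual outcome law unless $a|Z|>1/2$, which requires $Z^2>4m$. Its $\ell_1$ norm is at most

$$
\max\{1,\tfrac12+a|Z|\}^m\le e^{ma^2Z^2/2}\le e^{Z^2/32}.
$$

Summing over bins, the total variation between the laws of the data is at most

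$$
CK\,\mathbb E\big[e^{Z^2/32}1\{Z^2>4m\}\big]\lesssim Ke^{-m}\to0 .
$$

Section A.2 gives $\epsilon_n(\mathcal M)\gtrsim a^2\asymp r_{\rm slow}(\log n)^{-1/(2s+1)}$.

**Step 5: Recorded pairs.** Subtract $n^{-1}\sum H_{ij}(\Gamma_i-\Delta_i)(\Gamma_j-\Delta_j)$ from $\hat\theta_{\rm robust}$, summing over ordered matched pairs. This removes the within-pair part of $Q$. What remains of $Q$ is a quadratic form with zero diagonal in the independent pair coins, so its second moment is $O(K/n^2)$.

The other subtracted terms are independent across pairs and each has size $O(1/(nm))$. Their sum has mean at most $\theta/(m-1)$ in absolute value and standard deviation $O(1/(m\sqrt n))=O(\sqrt K/n)$. Section A.1 with $K\asymp n^{2/(4s+1)}$ gives the rate $r_{\rm fast}$, and Proposition 1 gives the matching lower bound. This proves Theorem 1. ∎

### A.4 Rerandomization

**Step 1: Two acceptance rules.** For the lower bound, we may assume $(\eta/n)^{2s/(2s+1)}\ge r_{\rm fast}$. Take $K\asymp(n/\eta)^{1/(2s+1)}$ and $a=cK^{-s}$, and use the bins as strata. In one bin, put $u_i=a\phi_i$. For small $c$, we have $u_i\le1/2$ and $t=\|u\|^2\le2\eta/9$.

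All densities below are relative to fair coins. Define

$$
f_1(z)\propto\operatorname{sech}\langle u,z\rangle .
$$

Since $\operatorname{sech}v\ge e^{-v^2/2}$, Jensen's inequality bounds the normalizing constant below by $e^{-t/2}$.

Now draw a fair sign $\alpha$, and overwrite each $z_i$ by $\alpha$ independently with probability $u_i$. Call the result $y$, and let $f_0$ be its density when $z$ has density $f_1$. Both densities are even.

To bound $f_0$, first run this operation with a uniform input $z$. Given $\alpha$, the output has density $\prod_i(1+\alpha u_iy_i)\le e^{\alpha\langle u,y\rangle}$. Given $(y,\alpha)$, the events $\{z_i\ne y_i\}$ are independent, with probabilities at most $u_i$. Since $\log\operatorname{sech}$ is 1-Lipschitz,

$$
\mathbb E[\operatorname{sech}\langle u,z\rangle\mid y,\alpha]\le\operatorname{sech}\langle u,y\rangle\prod_i\{1+u_i(e^{2u_i}-1)\}\le e^{4t}\operatorname{sech}\langle u,y\rangle .
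$$

Reweighting the input by $f_1$ and averaging over $\alpha$ gives

$$
f_0(y)\le e^{9t/2}\cosh\langle u,y\rangle\operatorname{sech}\langle u,y\rangle\le e^\eta\le1/(1-\eta).
$$

The same bound holds for $f_1$.

**Step 2: Identical data.** Draw independent fair signs $U_i$.

- Under the calibrated prior, give $\xi$ the density $f_0(\xi\circ U)$ and set $Y_i^\circ(w)=U_i$.
- Under the miscalibrated prior, give $\xi$ the density $f_1(\xi\circ U)$ and draw a fair sign $\alpha$. Independently for each unit, set $Y_i^\circ(w)=(2w-1)\alpha$ with probability $u_i$, and $Y_i^\circ(w)=U_i$ otherwise.

Do this independently across bins. Given the signs $U$ and $\alpha$, both designs belong to $\mathcal R_\eta$. After padding, the second prior has $g_i=\alpha a\phi_i$.

In each case, $z=\xi\circ U$ is independent of $U$, so $\xi$ is uniform and independent of $z$. Under both priors, the observed vector $\xi\circ Y^\circ$ is therefore independent of $\xi$ and has density $f_0$ in each bin. The laws of the data coincide, which gives $\epsilon_n(\mathcal R_\eta)\gtrsim a^2\asymp(\eta/n)^{2s/(2s+1)}$.

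**Step 3: The upper bound.** For $D\in\mathcal R_\eta$, the matrix $\Sigma=\mathbb E_D\xi\xi^\top$ is block diagonal over strata, and $\|\Sigma\|\le2$. In a stratum $S$, write the uniform law as $(1-\eta)D_S+\eta D'$, where $D'$ has density at most $1/\eta$.

For a unit vector $v$, fair coins satisfy $\mathbb Ee^{\langle v,\xi\rangle^2/4}\le\sqrt2$. Jensen's inequality gives $\mathbb E_{D'}\langle v,\xi\rangle^2\le4\log(\sqrt2/\eta)$. Since $\Sigma_S-I=\eta(\Sigma_S-\mathbb E_{D'}\xi\xi^\top)$, we obtain

$$
\|\Sigma-I\|\lesssim\eta',\qquad \eta'=\eta\log(e/\eta).
$$

Writing $M^{(k)}$ for $M$ with the entries outside bin $k$ set to zero,

$$
|\mathbb E_DQ|=\frac{\big|\sum_kM^{(k)\top}(\Sigma-I)M^{(k)}\big|}{n(m-1)}\lesssim\frac{\eta'K}n .
$$

Next, group the terms of $Q$ by the unordered pair of strata involved, allowing the two strata to coincide. Independence and sign symmetry make distinct groups uncorrelated. Each group has second moment at most four times its value under fair coins. Hence $\operatorname{Var}_DQ\lesssim K/n^2$, and $q\lesssim(\sqrt K+\eta'K)/n$.

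Apply (4) with $K\asymp\min\{n^{2/(4s+1)},(n/\eta')^{1/(2s+1)}\}$. This proves Theorem 2. ∎

### A.5 Fully Known Designs

Write $R=R_K(D)$, and set

$$
\sigma^2=\frac1{64\log n},\qquad a^2=c(\log n)^{-3/2}\min\{K^{-2s},(mR)^{-1/2}\}.
$$

We use the outcomes

$$
Y_i(w)=\tfrac12\{M_i+(2w-1)(\Delta_i+g_i)\}, \tag{6}
$$

which are deterministic given $(M,g)$. They lie in $[-1,1]$ when $|M_i|,|g_i|\le1/2$. Independent rounding to signs with the same means makes them binary without increasing total variation.

Observing the trial is equivalent to observing $(\xi,M+\xi\circ g)$. The two priors share a law for $M$. One has $g=0$, and the other has independent Gaussian tents.

**Step 1: A nearly shift-invariant vector.** Let $\Omega=\mathbb E_D[x(\xi)x(\xi)^\top]$, which has rank $R$. With independent standard normals $G_\zeta$, define

$$
X=5\sqrt R\sum_\zeta\sqrt{D(\zeta)}\,G_\zeta\,x(\zeta)\sim\mathcal N(0,25R\,\Omega).
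$$

For $\xi$ in the support of $D$, the vector $x(\xi)$ lies in the range of $\Omega$. With $\Omega^+$ the pseudoinverse, $\mathbb E_D[x(\xi)^\top\Omega^+x(\xi)]=R$. Two Gaussians with equal covariance are within total variation half their Mahalanobis distance, so

$$
\sum_\xi D(\xi)\,\mathrm{TV}\big(X,\ X+x(\xi)\big)\le\tfrac1{10}. \tag{7}
$$

**Step 2: A random baseline covariance.** Let $\Phi(x)$ be the block diagonal matrix with within-bin entries $\phi_i\phi_jx_{ij}$. Each block of $\Phi_\xi=\Phi(x(\xi))$ is positive semidefinite of rank one and trace at most $m$. Thus $\Phi_\xi^2\preceq m\Phi_\xi$. Put

$$
B=\sigma^2(I+\mathbb E_D\Phi_\xi),\qquad V(x)=B+a^2\Phi(x).
$$

The matrix $a^2B^{-1/2}\Phi(X)B^{-1/2}$ is a Gaussian series $\sum_\zeta G_\zeta\Lambda_\zeta$ of symmetric $n\times n$ matrices. Using $B^{-1}\preceq\sigma^{-2}I$ and $\sigma^2\mathbb E_D\Phi_\xi\preceq B$, we get, for small $c$,

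$$
\sum_\zeta\Lambda_\zeta^2=25a^4R\,B^{-1/2}\,\mathbb E_D[\Phi_\xi B^{-1}\Phi_\xi]\,B^{-1/2}\preceq\frac{25a^4Rm}{\sigma^4}I\preceq\frac{I}{4\log n}.
$$

Tropp (2012, Theorem 4.1) shows that such a series has norm at least $t$ with probability at most $2n\exp\{-t^2/(2\|\sum_\zeta\Lambda_\zeta^2\|)\}$. Taking $t=1$,

$$
\mathbb P\{0\preceq V(X)\preceq2B\}\ge1-2/n. \tag{8}
$$

Let $\mathcal K(x)$ be the law $\mathcal N(0,V(x))$ when $V(x)\succeq0$, and the point mass at zero otherwise. Draw $M$ from $\mathcal K(X)$, independently of $\xi$. On the event in (8), each coordinate has conditional variance at most $4\sigma^2$. A union bound gives $\|M\|_\infty\le1/2$ with probability $1-O(1/n)$.

**Step 3: Miscalibration acts as a shift.** Given $\xi$, the Gaussian tents satisfy $\xi\circ g\sim\mathcal N(0,a^2\Phi_\xi)$. Whenever $V(X)\succeq0$, the conditional law of $M+\xi\circ g$ is therefore $\mathcal K(X+x(\xi))$. Under the calibrated prior, it is $\mathcal K(X)$.

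By (7), (8) and data processing, the laws of the data are within total variation $1/10+2/n$. Section A.2 gives $\epsilon_n(\{D\})\gtrsim a^2$, proving Theorem 3. ∎

**Proof of Corollary 1.** Identifiers in one bin differ only in their last $\log_2m$ bits. Under the hash design, $x(\xi)$ depends only on the corresponding bits of $\beta$, so $R_K(D)\le m$. Theorem 3 with $K\asymp n^{1/(2s+1)}$ gives the lower bound. Since $\lambda=1$, Proposition 1 gives the upper bound.

Under four-wise independence, $\lambda=1$ and

$$
\mathbb E_DQ^2=\frac2{n^2}\sum_{i,j}H_{ij}^2M_i^2M_j^2\lesssim K/n^2 .
$$

Apply (4) with $K\asymp n^{2/(4s+1)}$, together with the lower bound in Proposition 1. ∎

### A.6 The Number of Allocations

**Step 1: The lower bound.** A design with at most $N$ allocations has $R_K(D)\le N$. For $N\le n$, Theorem 3 with $K\asymp(nN)^{1/(4s+1)}$ gives the first term of $r_{n,N}$, up to the stated logarithm. For $N>n$, Proposition 1 gives that term.

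For the second term, list the allocations as $\zeta^1,\dots,\zeta^N$, with repeats if necessary. Use (6) with

$$
M=\frac{\sigma}{\sqrt N}\sum_{l=1}^NG_l\zeta^l,
$$

where the $G_l$ are independent standard normals and $\sigma$ is as in Section A.5. Then $\|M\|_\infty\le1/2$ with probability $1-o(1)$.

Compare $g=0$ with the constant $g=\sigma/(2\sqrt N)$. When $\xi=\zeta^l$, adding $\xi\circ g$ shifts $G_l$ by $1/2$, so the total variation is at most $1/4$. Hence $\epsilon_n(\{D\})\gtrsim1/(N\log n)$.

**Step 2: A design attaining the upper bound.** It suffices to treat $N\le n$. Let $N'=\lfloor N/2\rfloor$ and $K\asymp(nN)^{1/(4s+1)}$. Draw independent uniform sign vectors $\zeta^1,\dots,\zeta^{N'}$, and let $D$ choose uniformly among these vectors and their negatives.

An $N'\times n$ matrix of independent fair signs has operator norm at most $C(\sqrt{N'}+\sqrt n)$ with probability at least $3/4$ (Vershynin, 2018, Theorem 4.4.5). On that event, $\lambda\lesssim n/N$.

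Because $H$ has zero diagonal, $\sum_l|Q(\zeta^l,M)|$ is convex in each coordinate of $M$ separately. Its maximum is therefore attained at one of the $2^n$ vertices of $[-2,2]^n$.

At a fixed vertex, $nQ(\zeta^l,M)/4$ has the law of $\sum_{k=1}^K(S_k^2-m)/(m-1)$, where the $S_k$ are independent sums of $m$ fair signs. These summands are centered and uniformly subexponential. Thus, for $0<u\le c$,

$$
\mathbb E\exp\{un|Q(\zeta^l,M)|\}\le2e^{CKu^2}.
$$

Take $u=\min\{c,\sqrt{n/(N'K)}\}$. For a large constant $C'$, Markov's inequality and a union bound over the vertices give

$$
\mathbb P\Big\{\max_M\sum_l|Q(\zeta^l,M)|>C'/u\Big\}\le2^{n+N'}e^{Cn-C'n}<\tfrac14 .
$$

Some choice of the vectors therefore satisfies both

$$
\lambda\lesssim\frac nN\qquad\text{and}\qquad q\lesssim\frac1{N'u}\lesssim\frac1N+\sqrt{\frac K{nN}} .
$$

For this design, (4) gives $\epsilon_n(\{D\})\lesssim K^{-2s}+\sqrt{K/(nN)}+1/N\asymp r_{n,N}$. This proves Theorem 4. ∎
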